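\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{hypo}{Hypothesis}[section]
\newtheorem{rem}[defi]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\mult}{mult}

\title{Conjugate Points and the Complexity of\\ Structure Preserving Approximation of Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many smooth functions are needed to approximate a value function by their pointwise minimum. The control problem has a finite horizon, smooth data, control-affine dynamics and a quadratic control cost. On a box in time and state, the best uniform error with $n$ functions, whose Hessians are bounded by a fixed large constant, has exact order $n^{-2/r}$. Here $r$ is the largest multiplicity of a conjugate point among the optimal trajectories which generate reachable gradients. If $r=0$, finitely many functions represent the value function exactly. The approximations preserve the semiconcavity constant up to an arbitrarily small loss.

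For each such system in dimension $d$, an open and dense set of terminal costs satisfies $r(r+1)(r+5)\le 6(d+1)$. The exponent of $1/\eps$ in the number of functions needed for accuracy $\eps$ is then at most of order $d^{1/3}$, whereas it is $d/2$ for quadratics with a common Hessian. For the system $\dot x=u$, the largest $r$ allowed by this bound occurs on an open set of terminal costs. With semiconcave polynomials of a common degree, $\eps^{-r/2-o(1)}$ coefficients suffice in total. This is optimal for fully actuated systems when the multiplicity $r$ occurs at an interior point. The constants depend on the problem, and in particular on $d$.
\end{abstract}

\section{Introduction}

The subject of this article is the cost of approximating a semiconcave value function without losing its semiconcavity. A function $v$ on a convex set is called $C$-semiconcave if $v-\frac C2|\cdot|^2$ is concave. Such functions are infima of smooth functions with bounded Hessians \cite{CS}, which suggests approximations of the form
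\begin{equation}\label{eq:min}
W=\min_{1\le i\le n}\phi_i .
\end{equation}
Kunisch and V\'asquez-Varas \cite{KV} developed this idea into a semiconcavity preserving parametrization. In it the $\phi_i$ range over a rich family of smooth functions, for instance Chebyshev polynomials, and the minimum is regularized. They prove universality in the uniform and $W^{1,p}$ norms, $p<\infty$, and show how the minimum resolves discontinuities of the gradient. The motivation is the synthesis of feedback laws, for which semiconcavity is an important property \cite{KV2}. Their work does not determine how large $n$ must be, and it ends with the question of when such a parametrization mitigates the curse of dimensionality.

We answer this question, as far as the exponent of the accuracy is concerned, for finite horizon problems with smooth data, control-affine dynamics in $\R^d$ and quadratic control cost. Let $V$ be the value function on a box in time and state. Let $r\in\{0,\dots,d\}$ be the largest multiplicity of a conjugate point among the optimal trajectories which generate reachable gradients of $V$ (Definition \ref{def:r}). We prove the following.
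\begin{enumerate}
\item Suppose that the Hessians of the $\phi_i$ are bounded by a fixed, sufficiently large constant. If $r\ge1$, the best error of \eqref{eq:min} has exact order $n^{-2/r}$ in $L^p$ for $1\le p\le\infty$. The best gradient error has exact order $n^{-1/r}$ in $L^p$ for $1\le p\le2$. The function $V$ is a finite minimum of $C^2$ functions if and only if $r=0$ (Theorem \ref{theo:rates}). No genericity or controllability is assumed.
\item For every such control system and an open and dense set of terminal costs,
\begin{equation}\label{eq:rd}
r\le r_d:=\max\Big\{k\in\mathbb N:\ \frac{k(k+1)(k+5)}6\le d+1\Big\}<\big(6(d+1)\big)^{1/3}
\end{equation}
(Theorem \ref{theo:generic}). For $\dot x=u$ with no state cost, $r=r_d$ on a nonempty open set of terminal costs, while $r=d$ for an exceptional polynomial cost (Proposition \ref{prop:example}).
\item If the $\phi_i$ are semiconcave polynomials of a common degree, accuracy $\eps$ can be reached with $\eps^{-r/2-o(1)}$ coefficients in total. For fully actuated systems in which the multiplicity $r$ occurs at an interior point, no choice of the degree improves this exponent (Theorem \ref{theo:poly}).
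\end{enumerate}
For generic costs, therefore, $O(\eps^{-1/2})$ functions suffice when $d\le5$, $O(\eps^{-3})$ when $d=100$, and $O(\eps^{-8})$ when $d=1000$. The approximations lose arbitrarily little in the semiconcavity constant. Every active function solves the Hamilton--Jacobi--Bellman equation up to $O(\eps)$, also at points where $\nabla V$ jumps. These are statements about exponents: we make no claim on how the constants grow with $d$.

The closest earlier result is due to Gaubert, McEneaney and Qu \cite{GMQ}. It concerns the max-plus methods, such as \cite{AGL}, in which the $\phi_i$ are quadratics with a common Hessian. If a $C^2$ function has its Hessian uniformly below this one, the best one-sided error has order $n^{-2/d}$ in $L^1$ and $L^\infty$. Thus $\eps^{-d/2}$ such quadratics are needed even in the absence of singularities. Park and Kim \cite{PK} obtain the sharp rate $n^{-1/d}$ for gradients in max-affine approximation and transfer the upper bound to semiconvex functions. Our lower bounds use counting and quantization arguments of the same type as these two papers, on slices of dimension $r$. Savings under additional structure are known. The methods of \cite{AGLiu,AGLQ} concentrate on optimal trajectories from prescribed initial states, and \cite{DDM} treats problems built from linear-quadratic ones. Exponents governed by the rank of a given quadratic form appear in indefinite quadratic programming \cite{Vavasis} and in cutting-plane approximation \cite{Pirani}. In the present setting no low rank structure is prescribed. It is produced by the optimality of the trajectories.

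We also draw on singularity theory. A Lagrangian manifold has a local generating family with as many auxiliary variables as the corank of its projection \cite{AGV}, and Lemma \ref{lem:chart} is a version of this fact adapted to control. The vanishing of the cubic terms at a degenerate minimum, and the resulting count of parameters, are familiar from the classification of generic maximum functions \cite{Bry,Arnold}. In optimal control, the size of the conjugate set was estimated in \cite{CMS}. Bressan, Mazzola and Nguyen \cite{BMN1,BMN2} derived the third order condition at optimal conjugate points and combined it with transversality to bound the dimension of the conjugate set for generic terminal costs. Section \ref{sec:generic} applies the same two ideas to the multiplicity. To our knowledge, the link between multiplicity and approximation rates, and the resulting cube root law, are new.

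Section \ref{sec:local} introduces the control problem and a local parametrization of $V$. The number $r$ is defined in Section \ref{sec:mult}. Section \ref{sec:approx} contains the sharp rates and an application to feedback laws, and Section \ref{sec:poly} treats polynomials. Generic terminal costs are studied in Section \ref{sec:generic}. The example in Section \ref{sec:example} shows that \eqref{eq:rd} is sharp, and Section \ref{sec:concl} concludes.

We write $\xi=(t,x)\in\R^{d+1}$. Subscripts on functions denote partial derivatives, and $\nabla$ is the gradient with respect to all variables. The open ball is $\mathbb B(\xi,\rho)$, and $|\cdot|$ is the Euclidean norm, the operator norm or the Lebesgue measure. For a symmetric matrix $A$, ``$A\le a$ on $E$'' means $e\cdot Ae\le a|e|^2$ for all $e\in E$; the subspace is omitted if it is the whole space. The letters $K$ and $c$ denote positive constants which may change from line to line and never depend on $n$, $\eps$ or a polynomial degree. An index $i$ is \emph{active} at $\xi$ in \eqref{eq:min} if $\phi_i(\xi)=W(\xi)$.

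\section{Local parametrization of the value function}\label{sec:local}

Let $T,R>0$ and $Q=[0,T]\times[-R,R]^d$. We consider
\begin{equation}\label{eq:V}
V(t,x)=\inf_{u\in L^2((t,T);\R^{d_u})}\ \int_t^T\Big(\ell(\gamma)+\frac12|u|^2\Big)ds+g(\gamma(T)),\qquad
\dot\gamma=f(\gamma)+B(\gamma)u,\quad\gamma(t)=x.
\end{equation}
The following hypothesis is in force throughout.

\begin{hypo}\label{hyp}
The maps $f:\R^d\to\R^d$, $B:\R^d\to\R^{d\times d_u}$ and $\ell,g:\R^d\to\R$ are of class $C^\infty$. Moreover $|f(x)|+|B(x)|\le K(1+|x|)$, and $\ell$ and $g$ are bounded from below.
\end{hypo}

The number $d_u$ of controls is arbitrary. The system is \emph{fully actuated} if $B(x)$ has rank $d$ for every $x$. The Hamiltonian is
\[
H(x,p)=\min_u\Big\{p\cdot(f(x)+B(x)u)+\ell(x)+\frac12|u|^2\Big\}=p\cdot f(x)-\frac12|B(x)^\top p|^2+\ell(x),
\]
and the Hamilton--Jacobi--Bellman equation reads $V_t+H(x,V_x)=0$. The \emph{extremal} $(X,P)(\cdot,y)$ is the maximal solution of
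\begin{equation}\label{eq:ham}
\dot X=H_p(X,P),\quad \dot P=-H_x(X,P),\qquad X(T,y)=y,\quad P(T,y)=\nabla g(y).
\end{equation}
Its control is $u=-B(X)^\top P$. We set $\xi(t,y)=(t,X(t,y))$. We call $(t,y)$ an \emph{optimal pair above} $\xi(t,y)$ if the extremal exists on $[t,T]$ and its control is optimal in \eqref{eq:V} for the initial condition $\xi(t,y)$.

We use the following standard facts, see \cite[Section 7.4]{CS} and \cite[Lemma 2.1]{BMN2}. Optimal controls exist, and each of them is the control of an extremal. The function $V$ is locally Lipschitz and locally semiconcave on $[0,T]\times\R^d$. Optimal extremals which start in a bounded set are uniformly bounded. Indeed, comparison with $u=0$ bounds the control in $L^2$, and Gronwall's lemma then bounds $X$ and $P$. This bound is uniform under perturbations of $g$ which are bounded in $C^1(\R^d)$. Since $V$ is continuous, it follows that
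\begin{equation}\label{eq:compact}
\text{the optimal pairs above a compact set form a compact set.}
\end{equation}
From now on $C\ge0$ is any constant for which $V$ is $C$-semiconcave on $Q$.

The \emph{multiplicity} of $(t,y)$ is
\[
\mult(t,y)=\dim\ker X_y(t,y).
\]
It is positive exactly when $\xi(t,y)$ is a conjugate point of the extremal. The next lemma shows that near a pair of multiplicity $k$, the optimal trajectories are described by a $k$-parameter family of classical solutions. The family is obtained by penalizing $k$ components of the terminal state.

\begin{lemma}\label{lem:chart}
Let $(t_0,y_0)$ be an optimal pair above $\xi_0$. Put $Z=\ker X_y(t_0,y_0)$ and $k=\dim Z$, let $\Pi$ be the orthogonal projection onto $Z$, and let $z_0=\Pi y_0$. There are a neighborhood $\mathcal U$ of $(t_0,y_0)$ and smooth maps $F$ and $Y$, defined near $(\xi_0,z_0)$ in $\R^{d+1}\times Z$ with values in $\R$ and $\R^d$, with the following properties.
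\begin{enumerate}
\item[(a)] $F_t+H(x,F_x)=0$, and $F(\xi,z)\ge V(\xi)$ whenever $0\le t\le T$.
\item[(b)] $F_z=z-\Pi Y$, and $F_{zx}$ has rank $k$.
\item[(c)] If $(t,y)\in\mathcal U$, then at $(\xi(t,y),\Pi y)$ we have
\[
Y=y,\qquad F_z=0,\qquad F_x=P(t,y),\qquad\dim\ker F_{zz}=\mult(t,y).
\]
If $(t,y)$ is optimal, then also $F=V$ at this point.
\item[(d)] If $(t,y)\in\mathcal U$ is optimal and has multiplicity $k$, then $F_{zz}=0$ and $F_{zzz}=0$ at $(\xi(t,y),\Pi y)$.
\end{enumerate}
Suppose that $g=g^\theta$ depends smoothly on a finite dimensional parameter, and that $(t_0,y_0)$ is optimal for $\theta_0$. Then (a)--(d) hold for all $\theta$ near $\theta_0$, with $Z$ and $\mathcal U$ fixed and with $F,Y$ smooth in $\theta$. Moreover $F_\theta=(\partial_\theta g^\theta)(Y)$.
\end{lemma}

\begin{proof}
Let $\Phi_t(y,q)$ be the value at time $t$ of the solution of the Hamiltonian system with terminal data $(y,\nabla g(y)+q)$. This map is symplectic. Hence its Jacobian $\left(\begin{smallmatrix}A_1&A_2\\A_3&A_4\end{smallmatrix}\right)$ at $(y,0)$, in which $A_1=X_y(t,y)$, satisfies
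\[
A_1^\top A_3=A_3^\top A_1,\qquad A_1^\top A_4-A_3^\top A_2=I.
\]
For $z\in Z$ consider the terminal cost
\[
g(y)+\frac12|\Pi y-z|^2 .
\]
Its extremals are $\Phi_t(y,\Pi y-z)$; we denote their first component by $X^z(t,y)$. For $z=\Pi y$ we have $X^z_y=A_1+A_2\Pi$. We claim that this matrix is invertible at $(t_0,y_0)$. Let $A_1v+A_2w=0$ with $w=\Pi v$. Since $A_1w=0$,
\[
0=A_3w\cdot(A_1v+A_2w)=A_1w\cdot A_3v+A_1w\cdot A_4w-|w|^2=-|w|^2 .
\]
Thus $w=0$ and $A_1v=0$. So $v\in Z$ and $v=w=0$, which proves the claim.

By the implicit function theorem, the equation $X^z(t,y)=x$ has a locally unique smooth solution $y=Y(\xi,z)$, and $Y_x$ is invertible. Let $F(\xi,z)$ be the cost of this extremal on $[t,T]$, including the penalty. The penalty is nonnegative, so $F\ge V$. Along an extremal $(\gamma,p)$ the running cost equals $H-p\cdot\dot\gamma$. Differentiating the cost and integrating by parts, the boundary term at $T$ cancels by the terminal condition, and we obtain
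\[
dF=p(t)\cdot dx-H(x,p(t))\,dt+(z-\Pi Y)\cdot dz .
\]
This gives (a) and (b), because $F_{zx}=-\Pi Y_x$. In the presence of a parameter the same computation produces the additional term $(\partial_\theta g^\theta)(Y)\,d\theta$, and nothing else in the proof changes.

If $z=\Pi y$, the penalty and its gradient vanish at $y$. The penalized extremal ending at $y$ is then the original one. This proves (c), except for the statement on the kernel. Differentiating $X^z(t,Y)=x$ in $z$ gives $(A_1+A_2\Pi)Y_z=A_2$ on $Z$. Since $F_{zz}=I-\Pi Y_z$, this means $A_1Y_z=A_2F_{zz}$. If $F_{zz}w=0$, then $v=Y_zw$ satisfies $A_1v=0$ and $\Pi v=w$. Conversely, let $A_1v=0$ and $w=\Pi v$. Then $(A_1+A_2\Pi)v=A_2w$, hence $v=Y_zw$ and $F_{zz}w=0$. Therefore $\Pi$ maps $\ker A_1$ bijectively onto $\ker F_{zz}$.

In the situation of (d), part (c) gives $F_{zz}=0$. By (a) and (c), $\Pi y$ is a local minimizer of $F(\xi(t,y),\cdot)$. The cubic term of the Taylor expansion must then vanish as well.
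\end{proof}

We call $F$ the \emph{chart} of $(t_0,y_0)$. If $k=0$, the variable $z$ is absent. By (a) and (c), $P(t,y)$ is a supergradient of $V(t,\cdot)$ for every optimal pair. Hence, for an optimal pair $(t,y)$ above an interior point $(t,x)$ of $Q$,
\begin{equation}\label{eq:super}
V(t,x')\le V(t,x)+P(t,y)\cdot(x'-x)+\frac C2|x'-x|^2\qquad\text{for }(t,x')\in Q.
\end{equation}

\section{Reachable gradients and multiplicity}\label{sec:mult}

Let $\mathcal R$ be the set of interior points of $Q$ above which there is exactly one optimal pair $(t,y(\xi))$, and for which this pair has multiplicity zero. The following fact is classical.

\begin{lemma}\label{lem:regular}
The set $\mathcal R$ is open and has full measure in $Q$. The functions $V$ and $y(\cdot)$ are smooth on $\mathcal R$.
\end{lemma}

\begin{proof}
At an interior point where $V$ is differentiable, \eqref{eq:super} gives $P(t,y)=V_x(\xi)$ for every optimal pair. The extremal is determined by its value at time $t$, so the pair is unique. Pairs of positive multiplicity are the critical points of the map $(t,y)\mapsto\xi(t,y)$. By the theorems of Rademacher and Sard, $\mathcal R$ has full measure.

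Let $\xi\in\mathcal R$. By \eqref{eq:compact}, the optimal pairs above points near $\xi$ are close to $(t,y(\xi))$. There the map $(t,y)\mapsto\xi(t,y)$ is a diffeomorphism. Hence $\mathcal R$ is open and $y(\cdot)$ is smooth. Near $\xi$, the function $V$ coincides with the chart of $(t,y(\xi))$.
\end{proof}

\begin{defi}\label{def:r}
Let $\Gamma$ be the closure of the set of optimal pairs above $\mathcal R$. We define
\[
r=\max_{(t,y)\in\Gamma}\mult(t,y).
\]
\end{defi}

By \eqref{eq:compact} and Lemma \ref{lem:regular}, $\Gamma$ is a compact set of optimal pairs, and there is an element of $\Gamma$ above every point of $Q$. If an interior point has only one optimal pair, this pair belongs to $\Gamma$. Consequently the vectors $(-H(X,P),P)$ associated with $\Gamma$ are precisely the reachable gradients of $V$, that is, the limits of $\nabla V$ along sequences of interior points of differentiability.

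The next lemma is the source of both the upper and the lower bounds.

\begin{lemma}\label{lem:hess}
Let $(t_0,y_0)\in\Gamma$ have multiplicity $k$ and chart $F$. Let $E\subset\R^{d+1}$ be the range of $F_{\xi z}(\xi_0,z_0)$, so that $\dim E=k$. Then:
\begin{enumerate}
\item[(a)] $F_{\xi\xi}(\xi_0,z_0)\le C$ on $E^\perp$;
\item[(b)] for every $M>0$ there is $\xi\in\mathcal R$ such that $\nabla^2V(\xi)\le-M$ on $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\xi_j\in\mathcal R$ whose optimal pairs converge to $(t_0,y_0)$, and put $z_j=\Pi y(\xi_j)$. The matrix $F_{zz}(\xi_j,z_j)$ is invertible by Lemma \ref{lem:chart}(c). It is positive definite, because $z_j$ is a local minimizer of $F(\xi_j,\cdot)$. Near $\xi_j$ we have $V(\xi)=F(\xi,\Pi y(\xi))$ and $F_z(\xi,\Pi y(\xi))=0$. Differentiating these identities gives
\begin{equation}\label{eq:schur}
\nabla^2V(\xi_j)=\big(F_{\xi\xi}-F_{\xi z}F_{zz}^{-1}F_{z\xi}\big)(\xi_j,z_j).
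\end{equation}
Hence $F_{\xi\xi}(\xi_j,z_j)\le C$ on $\ker F_{z\xi}(\xi_j,z_j)$. Since $F_{z\xi}$ has constant rank, these kernels converge to $E^\perp$. This proves (a).

For unit vectors $e\in E$ and large $j$ we have $|F_{z\xi}(\xi_j,z_j)e|\ge c$. On the other hand $F_{zz}(\xi_j,z_j)\to0$ by Lemma \ref{lem:chart}(d). Thus (b) follows from \eqref{eq:schur}.
\end{proof}

\section{Approximation}\label{sec:approx}

We begin with the construction. Only the variable $z$ of each chart is discretized, and the dependence on $\xi$ is left to the functions $\phi_i$.

\begin{prop}\label{prop:upper}
Let $\eta>0$. There are constants $K$ and $K_j$, $j\in\mathbb N$, such that for all sufficiently small $\eps>0$ there exist $n\le K\eps^{-r/2}$ functions $\phi_i\in C^\infty(\R^{d+1})$ with the following properties.
\begin{enumerate}
\item[(a)] $V\le\min_i\phi_i\le V+\eps$ on $Q$.
\item[(b)] $\nabla^2\phi_i\le C+\eta$, and $\norm{\phi_i}_{C^j(Q)}\le K_j$ for all $j$.
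\item[(c)] $|(\phi_i)_t+H(x,(\phi_i)_x)|\le K\eps$ at every $\xi\in Q$ with $\phi_i(\xi)\le V(\xi)+2\eps$. In particular this holds wherever $i$ is active.
\end{enumerate}
If $f,B,\ell,g$ are real analytic, one can take $K_j=K^{j+1}(j!)^2$. If $r=0$, then $V$ is on $Q$ the minimum of finitely many smooth $(C+\eta)$-semiconcave functions.
\end{prop}

\begin{proof}
Fix $(t_0,y_0)\in\Gamma$, with multiplicity $k\le r$ and chart $F$.

\emph{Step 1: lowering the Hessian.} We have $E^\perp=\ker F_{z\xi}(\xi_0,z_0)$. By Lemma \ref{lem:hess}(a) and the compactness of the unit sphere, there is a small $\mu>0$ with
\begin{equation}\label{eq:finsler}
\big(F_{\xi\xi}-\mu^{-1}F_{\xi z}F_{z\xi}\big)(\xi_0,z_0)\le C+\eta/4 .
\end{equation}
Since $F_z$ and $F_{zz}$ vanish at $(\xi_0,z_0)$, the equation $F_z(\xi,\zeta)+\mu(\zeta-z)=0$ has a locally unique smooth solution $\zeta(\xi,z)$ with $\zeta(\xi_0,z_0)=z_0$. Define
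\[
G(\xi,z)=F(\xi,\zeta(\xi,z))+\frac\mu2|\zeta(\xi,z)-z|^2 .
\]
Then $G\ge V$ for $\xi\in Q$, and $G_\xi(\xi,z)=F_\xi(\xi,\zeta)$. In particular $G_t+H(x,G_x)=0$. A second differentiation shows that $G_{\xi\xi}(\xi_0,z_0)$ is the matrix in \eqref{eq:finsler}. Choose $\rho>0$ so that $G$ is smooth, with $G_{\xi\xi}\le C+\eta/3$, near the set $\{|\xi-\xi_0|\le\rho,\ |z-z_0|\le\rho\}$.

Let $(t,y)$ be an optimal pair close to $(t_0,y_0)$, above $\xi\in Q$. Lemma \ref{lem:chart}(c) gives $\zeta(\xi,\Pi y)=\Pi y$. So $G(\xi,\cdot)$ attains its minimum $V(\xi)$ at $\Pi y$, and by Taylor's formula
\begin{equation}\label{eq:quad}
V(\xi)\le G(\xi,z)\le V(\xi)+K|z-\Pi y|^2\qquad\text{for }|z-z_0|\le\rho .
\end{equation}

\emph{Step 2: extension.} Put
\[
q(\xi)=V(\xi_0)+G_\xi(\xi_0,z_0)\cdot(\xi-\xi_0)+\frac C2|\xi-\xi_0|^2 .
\]
With $\xi_j,z_j$ as in the proof of Lemma \ref{lem:hess}, we have $\nabla V(\xi_j)=G_\xi(\xi_j,z_j)\to G_\xi(\xi_0,z_0)$. Passing to the limit in the semiconcavity inequality at $\xi_j$ gives $V\le q$ on $Q$.

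Let $\chi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\lambda\ge1$ set
\[
\chi(\xi)=\chi_0\Big(\frac1\lambda\log\frac\rho{|\xi-\xi_0|}\Big),\qquad \widehat G(\xi,z)=\chi(\xi)G(\xi,z)+(1-\chi(\xi))q(\xi).
\]
The function $\chi$ vanishes outside $\mathbb B(\xi_0,\rho)$ and equals $1$ on $\mathbb B(\xi_0,\sigma)$, where $\sigma=\rho e^{-\lambda}$. Thus $\widehat G(\cdot,z)$ is smooth on $\R^{d+1}$, and $\widehat G\ge V$ on $Q$. For $j=1,2$ we have $|\nabla^j\chi|\le K\lambda^{-1}|\xi-\xi_0|^{-j}$, with $K$ independent of $\lambda$. The difference $G(\cdot,z_0)-q$ vanishes at $\xi_0$ together with its gradient. By the product rule,
\[
\widehat G_{\xi\xi}(\xi,z_0)\le C+\eta/3+K/\lambda\qquad\text{on }\R^{d+1}.
\]
We fix $\lambda$ large. By continuity there is then a closed ball $Z_0\subset Z$, centered at $z_0$ and of radius less than $\rho$, such that $\widehat G_{\xi\xi}\le C+2\eta/3$ on $\R^{d+1}\times Z_0$. Finally, let $\omega:\R^{d+1}\to[0,1]$ be smooth, equal to $0$ on $\mathbb B(\xi_0,\sigma/3)$ and to $1$ outside $\mathbb B(\xi_0,2\sigma/3)$.

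\emph{Step 3: discretization.} Let $\mathcal U'$ be a neighborhood of $(t_0,y_0)$ on which $\xi(t,y)\in\mathbb B(\xi_0,\sigma/3)$ and $\Pi y\in Z_0$, and whose optimal pairs satisfy \eqref{eq:quad}. Finitely many such neighborhoods cover the compact set $\Gamma$. None of the choices made so far depends on $\eps$.

For each of these neighborhoods take a $\sqrt{\eps/K}$-net of $Z_0$, with $K$ as in \eqref{eq:quad}. It can be chosen with $O(\eps^{-k/2})$ points. The $\phi_i$ are the functions
\[
\widehat G(\cdot,z)+3\eps\,\omega,\qquad z\text{ in the net}.
\]
Their number is $O(\eps^{-r/2})$, they satisfy (b) for small $\eps$, and they lie above $V$ on $Q$. Given $\xi\in Q$, take $(t,y)\in\Gamma$ above $\xi$, a neighborhood $\mathcal U'$ containing this pair, and a net point $z$ nearest to $\Pi y$. The corresponding function has the value $G(\xi,z)\le V(\xi)+\eps$ at $\xi$. This proves (a).

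If $\phi_i(\xi)\le V(\xi)+2\eps$, then $\omega(\xi)<1$ and so $\xi\in\mathbb B(\xi_0,2\sigma/3)$. Near $\xi$ we therefore have $\phi_i=G(\cdot,z)+3\eps\omega$. Since $G(\cdot,z)$ is a classical solution, (c) follows.

For analytic data, $F$ and $G$ are analytic. Choosing $\chi_0$ and $\omega$ in the Gevrey class of order $2$ gives the stated bound on $K_j$. If $r=0$, each $Z_0$ is a point and the construction works with $\eps=0$.
\end{proof}

For $M>0$ let $\mathcal W_n(M)$ be the set of functions \eqref{eq:min} with $\phi_i\in C^2(Q)$ and $|\nabla^2\phi_i|\le M$ on $Q$. A uniform bound of this kind is what the representation theorem and the error bounds of \cite[Theorems 2.1 and 4.1]{KV} work with. We can now state the main approximation result.

\begin{theo}\label{theo:rates}
Assume Hypothesis \ref{hyp} and $r\ge1$. There are $M_0$ and $K$ such that for each $n\ge1$ some $W\in\mathcal W_n(M_0)$ satisfies
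\begin{equation}\label{eq:up}
\norm{W-V}_{C(Q)}\le Kn^{-2/r},\qquad\norm{\nabla W-\nabla V}_{L^2(Q)}\le Kn^{-1/r}.
\end{equation}
Conversely, for each $M>0$ there is $c>0$ such that all $n\ge1$ and all $W\in\mathcal W_n(M)$ satisfy
\begin{equation}\label{eq:low}
\norm{W-V}_{L^1(Q)}\ge cn^{-2/r},\qquad\norm{\nabla W-\nabla V}_{L^1(Q)}\ge cn^{-1/r}.
\end{equation}
\end{theo}

Together with Proposition \ref{prop:upper}, this shows that $V$ is a finite minimum of functions in $C^2(Q)$ if and only if $r=0$.

\begin{proof}
Write $w=W-V$. For large $n$, apply Proposition \ref{prop:upper} with $\eta=1$ and $\eps=(K/n)^{2/r}$, repeating functions if necessary. This gives the first bound in \eqref{eq:up}. For the second we use the interpolation argument of \cite[Proposition 4.1]{KV} along lines. On each segment of $Q$ parallel to a coordinate axis, integration by parts gives
\[
\int|w'|^2\le\norm{w}_\infty\big(2\norm{w'}_\infty+\operatorname{Var}(w')\big).
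\]
The last factor is bounded, since $V$ and $W$ are Lipschitz and semiconcave with constants independent of $n$. Integrating over the segments proves \eqref{eq:up}. For the remaining finitely many $n$ we take $W=0$ and enlarge $K$.

We turn to \eqref{eq:low}. Apply Lemma \ref{lem:hess}(b) to a pair in $\Gamma$ of multiplicity $r$. Since $V$ is smooth on the open set $\mathcal R$, we find an $r$-dimensional subspace $E$, a ball $U=\mathbb B(\xi^*,3\rho)\subset\mathcal R$ and a number $\Lambda$ such that throughout $U$
\[
\nabla^2V\le-(M+1)\ \text{ on }E,\qquad|\nabla^2V|\le\Lambda .
\]
Let $U'=\{\xi^*+a+b:\ a\in E,\ b\in E^\perp,\ |a|<\rho,\ |b|<\rho\}$ and $\delta=\frac\rho4n^{-1/r}$.

On each slice of $U'$ parallel to $E$, the function $\phi_i-V$ is strongly convex with modulus $1$. The part of the slice where $|\nabla(\phi_i-V)|\le\delta$ therefore has diameter at most $2\delta$. The union of these $n$ parts occupies at most the fraction $n(2\delta/\rho)^r\le\frac12$ of the slice. Almost everywhere in $U'$ we have $\nabla w=\nabla(\phi_i-V)$ for an active index $i$. By Fubini's theorem,
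\begin{equation}\label{eq:gradlow}
\norm{\nabla w}_{L^1(U')}\ge\frac12\delta|U'| ,
\end{equation}
which is the second bound in \eqref{eq:low}.

The function $w$ is $(M+\Lambda)$-semiconcave on $U$. Hence, for almost every $\xi\in U'$, each coordinate vector $e$ and $0<h\le\rho$,
\[
h|\nabla w(\xi)\cdot e|\le|w(\xi+he)|+|w(\xi)|+|w(\xi-he)|+\frac12(M+\Lambda)h^2 .
\]
Summing over $e$ and integrating, we get
\[
\norm{\nabla w}_{L^1(U')}\le\frac{3(d+1)}h\norm w_{L^1(Q)}+\frac{d+1}2(M+\Lambda)|U'|h .
\]
We choose $h=\delta/(2(d+1)(M+\Lambda+1))$, so that the last term is at most $\frac14\delta|U'|$. Then \eqref{eq:gradlow} gives $\norm w_{L^1(Q)}\ge c\delta^2$, and the proof is complete.
\end{proof}

\begin{rem}
The regularized minimum $\psi_{n,\eps'}$ of \cite[Proposition 2.2]{KV} is concave and nondecreasing, commutes with the addition of constants, and differs from the minimum by at most $(n-1)\eps'$. With $\eps'=\eps/n$ and the functions of Proposition \ref{prop:upper}, $\psi_{n,\eps'}(\phi_1,\dots,\phi_n)$ is therefore a $(C+\eta)$-semiconcave $C^{1,1}$ function within $2\eps$ of $V$ on $Q$. Thus the bound $n\le K\eps^{-r/2}$ also holds for the smooth parametrization of \cite{KV}.
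\end{rem}

Feedback laws derived from minima of finitely many functions go back at least to the patchy feedbacks of \cite{BP}. By Proposition \ref{prop:upper}(c), $O(\eps^{-r/2})$ smooth laws suffice here for near optimality from every initial condition in a box.

\begin{cor}\label{cor:feedback}
Let $R_0>0$, let $R$ be sufficiently large, and let the $\phi_i$ be as in Proposition \ref{prop:upper}. Given $(t_0,x_0)\in[0,T]\times[-R_0,R_0]^d$ and a partition $t_0<\dots<t_J=T$ of mesh $h$, apply on $[t_j,t_{j+1})$ the constant control
\[
u_j=-B(x_j)^\top(\phi_i)_x(t_j,x_j),\qquad x_j=\gamma(t_j),
\]
where $i$ is any index active at $(t_j,x_j)$. If $\eps$ and $h$ are small enough, the trajectory stays in $Q$ and its cost is at most $V(t_0,x_0)+K(\eps+h)$.
\end{cor}

\begin{proof}
Let $W=\min_i\phi_i$, and let $\tau\in[t_j,t_{j+1}]$ be a time up to which the trajectory is in $Q$. The control $u_j$ attains the minimum defining $H$. By Taylor's formula and Proposition \ref{prop:upper}(b), (c),
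\[
\phi_i(\tau,\gamma(\tau))-\phi_i(t_j,x_j)+\int_{t_j}^\tau\Big(\ell(\gamma)+\frac12|u_j|^2\Big)ds\le K(\eps+h)(\tau-t_j).
\]
We have $W\le\phi_i$, with equality at $(t_j,x_j)$. Summing and using $V\le W\le V+\eps$, we obtain
\begin{equation}\label{eq:dpp}
V(\tau,\gamma(\tau))+\int_{t_0}^\tau\Big(\ell(\gamma)+\frac12|u|^2\Big)ds\le V(t_0,x_0)+K(\eps+h).
\end{equation}
Take $\eps$ and $h$ so small that the last term is at most $1$. Since $V$ and $\ell$ are bounded from below, \eqref{eq:dpp} bounds $u$ in $L^2$ independently of $R$. Gronwall's lemma then gives $|\gamma|\le R_1$, with $R_1$ independent of $R$. For $R>R_1$ the trajectory cannot leave $Q$, and \eqref{eq:dpp} with $\tau=T$ is the claim.
\end{proof}

\section{Polynomial settings}\label{sec:poly}

So far we have not counted the cost of representing the $\phi_i$. As in \cite[Section 5]{KV}, we now take all of them in the space $\mathbb P_m$ of polynomials of degree at most $m$ in each variable. Fix $\eta>0$. Let $N(\eps)$ be the least total number of coefficients $n(m+1)^{d+1}$ for which there are $\phi_1,\dots,\phi_n\in\mathbb P_m$, each $(C+\eta)$-semiconcave on $Q$, with
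\[
\norm{\min_i\phi_i-V}_{C(Q)}\le\eps .
\]
The degree may depend on $\eps$, and no lower bound is imposed on the Hessians. To bound $N(\eps)$ from below we therefore need a quantitative form of Lemma \ref{lem:hess}(b).

\begin{lemma}\label{lem:disc}
Let the system be fully actuated, and let $(t_0,y_0)$ be an optimal pair of multiplicity $k\ge1$ above an interior point $\xi_0$ of $Q$. There are a $k$-dimensional subspace $E_0\subset\R^d$ and $c_0,s_0>0$ such that, for $0<s<s_0$, the function $V+\frac{c_0}{2s}|x|^2$ is concave on the disc
\[
\Delta_s=\big\{(t_0+s,\ X(t_0+s,y_0)+h):\ h\in E_0,\ |h|\le s^{3/2}\big\}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the chart of $(t_0,y_0)$ and $E_0$ the range of $F_{xz}(\xi_0,z_0)$. Write $t=t_0+s$, $x_s=X(t,y_0)$ and $p_s=P(t,y_0)$. The pair $(t,y_0)$ is optimal by dynamic programming. The constants below do not depend on $s$.

\emph{Step 1: a bound from below.} The least running cost with which the velocity $v$ can be realized at $x$ is the smooth function
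\[
L(x,v)=\ell(x)+\frac12(v-f(x))\cdot\big(B(x)B(x)^\top\big)^{-1}(v-f(x)).
\]
For $|h|\le s$ let $A(h)$ be the integral of $L$ along the curve $\tau\mapsto X(\tau,y_0)+\frac{\tau-t_0}sh$, $t_0\le\tau\le t$. These curves and their velocities are uniformly bounded, so $|\nabla^2A|\le K/s$. Dynamic programming gives $V(t,x_s+h)\ge V(\xi_0)-A(h)$, with equality for $h=0$. Comparison with \eqref{eq:super} shows that $-\nabla A(0)=p_s$. Hence
\begin{equation}\label{eq:below}
V(t,x_s+h)\ge V(t,x_s)+p_s\cdot h-\frac Ks|h|^2\qquad\text{for }|h|\le s .
\end{equation}

\emph{Step 2: localization of the optimal pairs.} Let $(t,y)$ be any optimal pair above a point $\xi=(t,x)\in\Delta_s$, and let $p=P(t,y)$. For a unit vector $e\in\R^d$ put $x'=x+s^{3/2}e$. We use \eqref{eq:below} at $x'$, then \eqref{eq:super} at $x$ and at $x_s$:
\[
p_s\cdot(x'-x_s)-Ks^2\le V(t,x')-V(t,x_s)\le p\cdot(x'-x)+p_s\cdot(x-x_s)+Cs^3 .
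\]
Thus $(p_s-p)\cdot e\le K\sqrt s$ for all $e$. Both extremals are bounded, and their values at time $t$ differ by at most $K\sqrt s$. By Gronwall's lemma, $|y-y_0|\le K\sqrt s$.

\emph{Step 3: concavity.} For small $s$ we have $(t,y)\in\mathcal U$. With $z=\Pi y$ we have $|\xi-\xi_0|\le Ks$ and $|z-z_0|^2\le Ks$. Both $F_{zz}$ and $F_{zzz}$ vanish at $(\xi_0,z_0)$, and therefore $|F_{zz}(\xi,z)|\le K's$ for a constant $K'$. Let $e\in E_0$ be a unit vector and $v=F_{zx}(\xi,z)e$, so that $|v|\ge c$. The function
\[
\lambda\mapsto F\Big(t,\ x+\lambda e,\ z-\frac{\lambda v}{K's}\Big)
\]
touches $\lambda\mapsto V(t,x+\lambda e)$ from above at $\lambda=0$. Its second derivative there is at most
\[
K-\frac{2|v|^2}{K's}+\frac{|v|^2}{K's}<-\frac{c_0}s
\]
for a suitable $c_0>0$ and all small $s$. So along any segment in $\Delta_s$, the continuous function $V+\frac{c_0}{2s}|x|^2$ is touched from above at each point by a function with negative second derivative at that point. It cannot have an interior minimum after subtraction of an affine function, and hence it is concave.
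\end{proof}

\begin{theo}\label{theo:poly}
Assume Hypothesis \ref{hyp}. The following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] For every $\delta>0$ we have $N(\eps)\le K_\delta\,\eps^{-r/2-\delta}$. If the data are real analytic, then
\[
N(\eps)\le K\eps^{-r/2}|\log\eps|^{2d+2}.
\]
\item[(b)] If the system is fully actuated and there is an optimal pair of multiplicity $k\ge1$ above an interior point of $Q$, then $N(\eps)\ge c\,\eps^{-k/2}$.
\end{enumerate}
In particular, if (b) applies with $k=r$, then $\log N(\eps)/|\log\eps|\to r/2$ as $\eps\to0$.
\end{theo}

\begin{proof}
(a) Take the functions of Proposition \ref{prop:upper} for $\eta/2$ and $\eps/2$, and expand them in tensor Chebyshev polynomials on $Q$. The coefficients are Fourier coefficients of the composition of $\phi_i$ with the cosine parametrization of $Q$. By Proposition \ref{prop:upper}(b), the coefficient of index $\alpha$ decays faster than any power of $|\alpha|$, uniformly in $i$ and $\eps$. For analytic data the compositions are bounded in the Gevrey class of order $2$, so the coefficient is at most $Ke^{-c\sqrt{|\alpha|}}$.

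By Markov's inequality, the Chebyshev polynomial of index $\alpha$ has $C^2(Q)$ norm at most $K(1+|\alpha|)^4$. Truncation to $\mathbb P_m$ therefore causes an error in $C^2(Q)$ of order $m^{-j}$ for every $j$, and of order $e^{-c\sqrt m}$ in the analytic case. This error is below $\eps/2$ for some $m\le K_\delta\eps^{-\delta/(d+1)}$, respectively $m\le K|\log\eps|^2$. For small $\eps$ the truncations are $(C+\eta)$-semiconcave on $Q$, and (a) follows.

(b) Let $\xi_0$ be the interior point, choose $\rho$ with $\mathbb B(\xi_0,4\rho)\subset Q$, and decrease $s_0$ in Lemma \ref{lem:disc} so that $\Delta_s\subset\mathbb B(\xi_0,\rho)$ for $s<s_0$. Let $\phi_1,\dots,\phi_n\in\mathbb P_m$ be admissible for $\eps\le1$. Then $\phi_i\ge V-\eps$ on $Q$ for every $i$.

Suppose that $i$ is active at some $a\in\mathbb B(\xi_0,\rho)$. The concave function $v=\phi_i-\frac{C+\eta}2|\xi|^2$ satisfies $v\ge-K$ on $Q$ and $v(a)\le K$. For $\xi\in\mathbb B(a,3\rho)$ this gives
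\[
v(\xi)\le2v(a)-v(2a-\xi)\le3K .
\]
So $v$ is bounded on $\mathbb B(\xi_0,2\rho)$, and by concavity $|\nabla\phi_i|\le K$ on $\mathbb B(\xi_0,3\rho/2)$. Bernstein's inequality states that $|\pi'(0)|\le D\max_{[-1,1]}|\pi|$ for a polynomial $\pi$ of degree $D$. We apply it to the directional derivatives of $\phi_i$ on segments of length $\rho$, and obtain
\[
|\nabla^2\phi_i|\le M:=K''(m+1)\qquad\text{on }\mathbb B(\xi_0,\rho).
\]
We enlarge the constant $K''$ so that $s:=c_0/(2M)<s_0$.

By Lemma \ref{lem:disc}, $\phi_i-V$ is then strongly convex with modulus $M$ on $\Delta_s$. If $i$ is active at $a,b\in\Delta_s$, evaluation at the midpoint gives
\[
-\eps\le(\phi_i-V)\Big(\frac{a+b}2\Big)\le\eps-\frac M8|a-b|^2 .
\]
Thus $\Delta_s$ is covered by $n$ sets of diameter at most $4\sqrt{\eps/M}$. Comparing $k$-dimensional volumes,
\[
n\ge\Big(\frac{s^{3/2}}{4\sqrt{\eps/M}}\Big)^k\ge c\,(m+1)^{-k}\eps^{-k/2}.
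\]
Since $k\le d$, we conclude that $n(m+1)^{d+1}\ge c\,\eps^{-k/2}$.
\end{proof}

\begin{rem}
The lower bounds use a second order condition on each $\phi_i$ over the whole box: a two-sided bound in Theorem \ref{theo:rates}, and semiconcavity in Theorem \ref{theo:poly}. They say nothing about parametrizations without such a condition.
\end{rem}

\section{Generic terminal costs}\label{sec:generic}

It remains to see how large $r$ usually is. By Lemma \ref{lem:chart}(d), an optimal pair of multiplicity $k$ forces a quadratic and a cubic form in $k$ variables to vanish. This amounts to
\[
\kappa(k)=\frac{k(k+1)}2+\frac{k(k+1)(k+2)}6=\frac{k(k+1)(k+5)}6
\]
conditions, while the pair depends on only $d+1$ variables. The number $r_d$ in \eqref{eq:rd} is the largest $k$ with $\kappa(k)\le d+1$.

Fix $f$, $B$, $\ell$ and $Q$. Let $\mathcal G$ be the set of terminal costs satisfying Hypothesis \ref{hyp} for which every optimal pair above $Q$ has multiplicity at most $r_d$. For $g\in\mathcal G$ we have $r\le r_d$. Let $\Theta$ be the space of polynomials on $\R^d$ of total degree at most $3$.

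\begin{theo}\label{theo:generic}
For every $g$ satisfying Hypothesis \ref{hyp}, the cost
\[
g^\theta(y)=g(y)+\theta(y)e^{-|y|^2}
\]
belongs to $\mathcal G$ for Lebesgue almost every $\theta\in\Theta$. Moreover, $\mathcal G$ is stable under smooth perturbations which are small in $C^2(\R^d)$. Thus, for every $j\ge2$, $\mathcal G$ is open and dense in the topology of uniform convergence of the derivatives up to order $j$.
\end{theo}

\begin{proof}
Fix $k$ with $r_d<k\le d$. Let $\Sigma$ be the set of triples $(\theta,t,y)$ such that $(t,y)$ is an optimal pair for $g^\theta$ of multiplicity exactly $k$. We show that the projection of $\Sigma$ to $\Theta$ is a null set. By the Lindel\"of property, it suffices to prove this for the part of $\Sigma$ near a given element $(\theta_0,t_0,y_0)$.

Let $F(\xi,z,\theta)$ be the chart with parameter from Lemma \ref{lem:chart}, and consider
\[
\Psi(\xi,z,\theta)=(F_z,F_{zz},F_{zzz}).
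\]
This map takes values in the space of triples of symmetric forms of degrees $1$, $2$ and $3$ on $Z$, which has dimension $k+\kappa(k)$. By Lemma \ref{lem:chart}(c), (d), each element of $\Sigma$ near $(\theta_0,t_0,y_0)$ gives a zero of $\Psi$ near $(\xi_0,z_0,\theta_0)$ with the same $\theta$.

We claim that $\Psi_\theta$ is surjective at $(\xi_0,z_0,\theta_0)$. Put $\iota(z)=Y(\xi_0,z,\theta_0)$. By the formula for $F_\theta$, the derivative of $\Psi$ in the direction $\vartheta\in\Theta$ consists of the derivatives of orders $1$, $2$ and $3$ at $z_0$ of
\[
z\mapsto\vartheta(\iota(z))\,e^{-|\iota(z)|^2}.
\]
We have $\Pi\iota_z(z_0)=I-F_{zz}=I$, so $\iota$ is an immersion at $z_0$. Every smooth function near $z_0$ is therefore of the form $h\circ\iota$, with $h$ smooth near $y_0$. Let $\vartheta$ be the cubic Taylor polynomial of $h(y)e^{|y|^2}$ at $y_0$. Then the displayed function agrees with $h\circ\iota$ up to order three at $z_0$, which proves the claim.

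Near $(\xi_0,z_0,\theta_0)$, the zero set of $\Psi$ is consequently a manifold of dimension
\[
(d+1)+k+\dim\Theta-\big(k+\kappa(k)\big)<\dim\Theta .
\]
Its projection to $\Theta$ is a null set. This proves the first assertion.

For the second, let $\norm{g_j-g}_{C^2(\R^d)}\to0$ with $g_j\notin\mathcal G$. Choose optimal pairs $(t_j,y_j)$ for $g_j$ above $Q$, with multiplicity larger than $r_d$. The corresponding extremals are uniformly bounded, so a subsequence converges to an extremal for $g$, with limit pair $(t,y)$ above $Q$. The value functions differ from $V$ by at most $\norm{g_j-g}_\infty$, and hence $(t,y)$ is optimal. The matrices $X_y$ converge as well, because they are obtained from the linearization of \eqref{eq:ham} with terminal data $(I,\nabla^2g_j(y_j))$. The dimension of the kernel is upper semicontinuous. Therefore $\mult(t,y)>r_d$ and $g\notin\mathcal G$.
\end{proof}

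Combining this with Proposition \ref{prop:upper} and Theorem \ref{theo:poly}(a), we obtain the cube root law.

\begin{cor}\label{cor:main}
Let $f,B,\ell$ satisfy Hypothesis \ref{hyp}, let $g$ belong to the open and dense set $\mathcal G$, and let $\eta>0$. Then $V$ can be approximated uniformly on $Q$, within $\eps$, by the minimum of
\[
O\big(\eps^{-r_d/2}\big),\qquad r_d<\big(6(d+1)\big)^{1/3},
\]
smooth $(C+\eta)$-semiconcave functions whose derivatives of each order are bounded on $Q$ independently of $\eps$. Moreover $N(\eps)\le\eps^{-r_d/2-o(1)}$.
\end{cor}

\section{Example}\label{sec:example}

We show that neither the number $r_d$ nor the restriction to generic costs can be improved. Let $f=0$, $B=I$ and $\ell=0$, which is a fully actuated system. With $\tau=T-t>0$,
\[
V(t,x)=\min_y\Big\{g(y)+\frac{|x-y|^2}{2\tau}\Big\},\qquad X(t,y)=y+\tau\nabla g(y).
\]
The optimal pairs above $(t,x)$ correspond to the global minimizers $y$. The multiplicity of such a pair is the corank of the Hessian of the function being minimized.

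\begin{prop}\label{prop:example}
Consider the system $\dot\gamma=u$ with $\ell=0$, and any $T,R>0$.
\begin{enumerate}
\item[(a)] For $g(y)=|y|^4-|y|^2/T$ we have $r=d$.
\item[(b)] There is a polynomial $g_0$, bounded from below, such that $r\ge r_d$ for every cost $g_0+h$ with $h$ smooth and $\norm h_{C^5(\R^d)}$ sufficiently small. In particular, $r=r_d$ on a nonempty open set of terminal costs.
\end{enumerate}
In (a), and on the open set in (b), the multiplicity $r$ occurs above an interior point of $Q$. Hence $N(\eps)=\eps^{-d/2+o(1)}$ in the first case and $N(\eps)=\eps^{-r_d/2+o(1)}$ in the second.
\end{prop}

\begin{proof}
Write $g=J-|y|^2/T+h$. Up to a term independent of $y$, the function to be minimized is
\begin{equation}\label{eq:obj}
J(y)+h(y)+b|y|^2-a\cdot y,\qquad a=\frac x\tau,\quad b=\frac1{2\tau}-\frac1T .
\end{equation}
The parameters $(a,b)$ are local coordinates near the interior point $(t,x)=(T/2,0)$, which corresponds to $(a,b)=0$. Recall that a unique optimal pair above an interior point belongs to $\Gamma$. For $J=|y|^4$, $h=0$ and $(a,b)=0$, the only minimizer is $y=0$ and the Hessian vanishes there. This proves (a).

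For (b) let $k=r_d$. The homogeneous harmonic polynomials of degrees $2$ and $3$ on $\R^k$ span a space of dimension
\[
\Big(\frac{k(k+1)}2-1\Big)+\Big(\frac{k(k+1)(k+2)}6-k\Big)=\kappa(k)-1-k\le d-k .
\]
We can therefore write $y=(z,w)\in\R^k\times\R^{d-k}$ and choose a map $q:\R^k\to\R^{d-k}$ whose nonzero components form a basis of this space. Set
\[
J(y)=|z|^4+|w-q(z)|^2+|y|^6,\qquad g_0=J-|y|^2/T .
\]

For $h$ and $(a,b)$ small, the function \eqref{eq:obj} is strongly convex in $w$ on a fixed small product neighborhood $U$ of $y=0$. There it has an interior minimizer $w^*(z,a,b)$ with respect to $w$. Let $S_h(z,a,b)$ be the minimal value, and let $\Psi_h(z,a,b)$ collect the $z$-derivatives of $S_h$ of orders $1$, $2$ and $3$. By the implicit function theorem, $S_h\to S_0$ in $C^4$ as $\norm h_{C^5}\to0$. Hence $\Psi_h\to\Psi_0$ in $C^1$.

For $h=0$ and $(a,b)=0$ we have $w^*=q(z)+O(|z|^6)$ and $S_0=|z|^4+O(|z|^6)$. In particular $\Psi_0(0)=0$. At $(a,b)=0$,
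\[
\partial_{z_i}S_0=4|z|^2z_i+O(|z|^5),\qquad\partial_aS_0=-(z,q(z))+O(|z|^6),\qquad\partial_bS_0=|z|^2+O(|z|^4).
\]
Every homogeneous polynomial is the sum of a harmonic one and a multiple of $|z|^2$. So the cubic Taylor polynomials of these functions span all polynomials of degree at most $3$ without constant term. This says that $\Psi_0$ is a submersion at $0$. Consequently $\Psi_h$ has a zero $(z_h,a_h,b_h)$ which tends to $0$ as $\norm h_{C^5}\to0$.

If $U$ and $h$ are small enough, the fourth derivative of $S_h(\cdot,a_h,b_h)$ in any unit direction is at least $12$, since that of $|z|^4$ equals $24$. Taylor's formula gives
\[
S_h(z,a_h,b_h)\ge S_h(z_h,a_h,b_h)+\frac12|z-z_h|^4 .
\]
Since $J\ge|y|^6$ and $J(0)=0$, all global minimizers of \eqref{eq:obj} lie in $U$ when $h$ is small. Hence for $(a,b)=(a_h,b_h)$ the global minimizer is unique, and its first component is $z_h$. At this point the $w$-block of the Hessian is positive definite, and its Schur complement $\partial_z^2S_h(z_h,a_h,b_h)$ vanishes. The multiplicity is therefore $k$, and $r\ge r_d$.

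Intersecting this ball of costs with the open and dense set $\mathcal G$ gives a nonempty open set on which $r=r_d$. The statements on $N(\eps)$ follow from Theorem \ref{theo:poly}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For smooth finite horizon problems with control-affine dynamics and quadratic control cost, the rate of approximation by minima of functions with bounded Hessians is determined by one integer, the multiplicity $r$. Jumps of the gradient alone require only finitely many functions. It is the conjugate points which force $n$ to grow, and it grows exactly like $\eps^{-r/2}$. In the worst case $r=d$, and the exponent is that of max-plus methods with quadratic basis functions. For generic terminal costs $r<(6(d+1))^{1/3}$, and the integer bound $r_d$ is attained robustly. In this sense the parametrization of \cite{KV} does mitigate the curse of dimensionality.

The results have three limitations. The constants, and the logarithmic factor in Theorem \ref{theo:poly}, depend on the dimension, and the constants need not remain bounded near nongeneric costs. The approximations are constructed from the optimal extremals, so the results describe what the parametrization can represent and do not provide a training algorithm. Finally, the proofs use the parametrization of extremals by their terminal state. Infinite horizon problems would require a substitute for it, and they remain open.

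\end{document}
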